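# A Short Proof that Annealing Encodes the Normalized N-Cut

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gedeon, Parker, Campion and Aldworth associate a weighted graph and an annealing problem with a pair of finite random variables. They show that the zero temperature optimum gives the normalized N-cut of the graph, and that the first phase transition gives its approximate normalized 2-cut. We prove both statements from one identity, which writes the cost function as the variance of cluster centroids. The first then follows by assigning points to nearest centers, and the second from the Taylor expansion of $(1+t)\ln(1+t)$. The first statement needs $N$ to be at most the number of vertices, and the second needs the variables to be dependent. Neither needs a genericity assumption, provided that in degenerate cases the optimum is rounded and subdivided.

*Key words:* Clustering, annealing, normalized N-cut, bifurcation.

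## 1 Introduction

A standard way to cluster data is to partition a graph whose edge weights record similarities. Let $G$ have vertex set $V$, symmetric weights $w_{yy'}\ge 0$ and positive degrees. Put $links(S,S')=\sum_{y\in S,\,y'\in S'}w_{yy'}$. For a partition of $V$ into nonempty classes $V_1,\dots,V_N$, the criterion of Shi and Malik [1], in the form of Yu and Shi [2], is

$$Nassoc=\frac1N\sum_{\mu=1}^N\frac{links(V_\mu,V_\mu)}{links(V_\mu,V)},\qquad Ncut=1-Nassoc.$$

We call a partition that minimizes $Ncut$ a *normalized N-cut*. For $N=2$, a real relaxation of this problem leads to an eigenvector, the *approximate normalized cut*.

Annealing [3] works with probabilistic assignments of vertices to classes, and trades their entropy against a cost weighted by a parameter $\beta$. Gedeon, Parker, Campion and Aldworth [4] found a cost for which the two approaches meet. Their main result has two parts. The optimum at $\beta=\infty$ gives a normalized N-cut [4, Theorem 1]. The first bifurcation from the uniform assignment points along an approximate normalized cut, at a value of $\beta$ that is independent of $N$ [4, Theorem 2 and Proposition 3].

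Their proof of the first part establishes convexity through an analogue of the log-sum inequality, and then invokes a theorem of [5] on generic maximizers. For the second part they form the Hessian of a Lagrangian and reduce it by the classification of generic bifurcations in [6]. They then compute its entries and remove a rank one term by an invariant subspace argument. The link is revisited in [7], in the setting of equivariant bifurcation theory.

In this paper both parts are derived from formula (5) below, and none of those steps is needed. The numerators in (5) are values of a quadratic form that ignores constants. They therefore vanish to second order at the uniform assignment, and the quadratic part of the cost can be read off without differentiating. Its ratio to the quadratic part of the entropy is a Rayleigh quotient with the same optimizers as that of Shi and Malik. One Lagrange multiplier then shows that a bifurcation does occur, whatever the multiplicity of the eigenvalue.

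The ingredients are known, and the contribution here is the short proof that they give together. The centroid form of the chi-squared statistic comes from correspondence analysis; see Greenacre [8]. Dhillon, Guan and Kulis [9] identify normalized cuts with weighted kernel $k$-means. The nearest center and centroid conditions are Lloyd's [10], and their use to exclude ties and empty classes is standard in quantization [11]. Raj and Wiggins [12] obtain versions of (5) for diffusions on graphs.

The closest relatives of our stability argument are due to Rose, Gurewitz and Fox [3] and to Wu, Fischer, Chuang and Tegmark [13]. The former find the critical temperature of annealed $k$-means from a Hessian in the cluster centers. The latter reach the corresponding Rayleigh quotient for the information bottleneck by computing a second variation. Formula (5) lets us omit such a computation, as well as the passage from centers back to assignments. The idea of producing bifurcating solutions by constrained maximization is Krasnosel'skii's [14]. We give the argument in full.

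Section 2 fixes notation and derives (5). Section 3 proves the two theorems, and section 4 transfers them to a prescribed graph. The Appendix adds a smooth branch when the eigenvector is unique up to scale.

## 2 Preliminaries

### 2.1 Approximate normalized cut

Let $W$ be the weight matrix of a graph with $n\ge2$ vertices, and let $D$ be the diagonal matrix of its degrees. An approximate normalized cut is a minimizer of

$$\frac{f^T(D-W)f}{f^TDf}\qquad\text{over } f\neq0 \text{ with } f^TD\mathbf 1=0. \tag{1}$$

The matrix $R=D^{-1}W$ is stochastic and is self-adjoint for the inner product $f^TDg$. Its largest eigenvalue is $1$, with eigenvector $\mathbf 1$. Let $\lambda$ be its second largest eigenvalue, counted with multiplicity, and let

$$U=\{f:\ Rf=\lambda f,\ f^TD\mathbf 1=0\}.$$

By the spectral theorem,

$$f^TWf\le\lambda\, f^TDf\quad\text{whenever } f^TD\mathbf 1=0, \tag{2}$$

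with equality exactly for $f\in U$. So the approximate normalized cuts are the nonzero elements of $U$.

### 2.2 The annealing problem

Let $p(x,y)$ be the joint distribution of finite random variables $X,Y$, with values of probability zero discarded. Suppose that $Y$ takes $n\ge 2$ values, and write $Ef=\sum_yp(y)f(y)$. The graph $G$ has these values as its vertices, with weights

$$w_{yy'}=\sum_x\frac{p(x,y)p(x,y')}{p(x)}.$$

The degree of $y$ is $p(y)$. Thus $f^TD\mathbf 1=Ef$ and $f^TDf=Ef^2$.

An *assignment* to $N$ classes is a family of functions $q_\mu(y)=q(\mu|y)\ge0$ with $\sum_{\mu=1}^Nq_\mu=1$. We identify a partition with the assignment formed by the indicators of its classes. An assignment defines a class variable $T$, with $p(x,\mu)=\sum_yq_\mu(y)p(x,y)$ and $p(\mu)=Eq_\mu$. The annealing problem of [4] is

$$\max_q\ H+\beta Z,\qquad\beta\ge0, \tag{3}$$

where

$$H=H(T|Y)=-\sum_\mu E[q_\mu\log_2q_\mu],\qquad Z=\frac1{2\ln2}\sum_{x,\mu}p(x,\mu)\Big(\frac{p(x,\mu)}{p(x)p(\mu)}-1\Big).$$

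Empty classes contribute zero. We rescale by putting

$$A=(2\ln 2)(\log_2N-H),\qquad B=(2\ln2)\,Z.$$

Then (3) is the maximization of $\beta B-A$. The function $A$ is continuous and nonnegative, and it vanishes only at the uniform assignment $q_\mu\equiv1/N$.

Represent the vertex $y$ by the Euclidean vector $\varphi_y$ with coordinates

$$\varphi_y(x)=\frac{p(x|y)-p(x)}{\sqrt{p(x)}}.$$

Then $E\varphi=0$ and $\langle\varphi_y,\varphi_{y'}\rangle=w_{yy'}/(p(y)p(y'))-1$. Hence the quadratic form

$$Q(f):=|E[f\varphi]|^2=f^TWf-(Ef)^2 \tag{4}$$

is unchanged when a constant is added to $f$. Since $\sum_xp(x,\mu)^2/p(x)=q_\mu^TWq_\mu$ and $\sum_\mu Eq_\mu=1$, we obtain

$$B=\sum_\mu\frac{q_\mu^TWq_\mu}{Eq_\mu}-1=\sum_\mu\frac{Q(q_\mu)}{Eq_\mu}. \tag{5}$$

The last sum is the variance of the class centroids $E[q_\mu\varphi]/Eq_\mu$. Its $\mu$-th term lies between $0$ and $\max_y|\varphi_y|^2\,Eq_\mu$. So $B$ is continuous even where a class becomes empty, and it attains its maximum.

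## 3 The forward problem

We begin at $\beta=\infty$. A *rounding* of $q$ is an assignment that gives each $y$ entirely to one class $\mu$ with $q_\mu(y)>0$.

**Theorem 1** *Let $2\le N\le n$.*

*(a) We have $\max_q\,(2\ln2)Z=N\max Nassoc-1$. Every rounding of a maximizer of $Z$ is a normalized N-cut of $G$, after arbitrary subdivision into $N$ nonempty classes if it has fewer.*

*(b) If at least $N$ of the distributions $p(\cdot|y)$ are distinct, then the maximizers of $Z$ are exactly the normalized N-cuts.*

*(c) As $\beta\to\infty$, every limit point of global maximizers of (3) maximizes $Z$.*

When $X$ takes at least two values, the hypothesis of (b) holds on an open dense set of distributions. Thus (b) gives the generic statement of [4].

**Proof.** For centers $c=(c_1,\dots,c_N)$, let

$$J(q,c)=\sum_\mu E\big[q_\mu\,|\varphi-c_\mu|^2\big].$$

For fixed $q$, this quadratic is minimal exactly when

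$$E[q_\mu(\varphi-c_\mu)]=0\quad\text{for all }\mu, \tag{6}$$

and by (5) its minimum is $E|\varphi|^2-B(q)$. So $q$ maximizes $Z$ if and only if it belongs to a pair $(q,c)$ that minimizes $J$. For fixed $c$, the function $J$ is minimal exactly when $q$ gives each $y$ only to centers nearest to $\varphi_y$. Consequently:

$(*)$ If $(q,c)$ minimizes $J$ and the assignment $q'$ vanishes wherever $q$ does, then $(q',c)$ minimizes $J$.

(a) By $(*)$, a rounding of a maximizer is a maximizer. It remains one when a class is subdivided, because both parts can use the old center. This gives a maximizer that is a partition into $N$ nonempty classes. On every such partition, (5) reads $B=N\cdot Nassoc-1$, and (a) follows.

(b) A minimizing pair has no empty class. Indeed, if class $\mu$ were empty, some $\varphi_y$ would differ from all the other $N-1$ centers. Setting $c_\mu=\varphi_y$ and giving $y$ to class $\mu$ would lower $J$.

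Now suppose that a minimizing pair has $q_\mu(y),q_\nu(y)>0$ with $\mu\ne\nu$. Transfer the mass $q_\mu(y)$ to class $\nu$. By $(*)$, equation (6) holds before and after the transfer, with the same centers. Subtracting gives $c_\mu=\varphi_y=c_\nu$. Merging these two classes leaves $J$ unchanged and creates an empty class, a contradiction. So every maximizer is a partition into $N$ nonempty classes, and (a) gives the claim.

(c) Since $0\le H\le\log_2N$, a global maximizer of (3) has $Z\ge\max Z-(\log_2N)/\beta$. The claim follows by continuity of $Z$. □

We turn to the first phase transition. Write

$$q_\mu=\frac{1+h_\mu}{N},\qquad\sum_\mu h_\mu=0,\qquad\|h\|^2=\frac1N\sum_\mu Eh_\mu^2.$$

Gradients and critical points refer to this linear space of vectors $h$, in which $h=0$ is the uniform assignment. We call $\beta_0\ge 0$ a *bifurcation value* if (3) has critical points $h^k\ne0$ at parameters $\beta_k$ with $(h^k,\beta_k)\to(0,\beta_0)$. The limit points of $h^k/\|h^k\|$ are the *directions* of the bifurcation.

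By (2) and (4), we have $\lambda>0$ unless every $\varphi_y$ is zero, that is, unless $X$ and $Y$ are independent. In that case $Z\equiv0$ and there is no phase transition.

**Theorem 2** *Suppose that $X$ and $Y$ are not independent. Let $N\ge2$ and $\beta^*=1/\lambda$.*

*(a) The uniform assignment is a critical point of (3) for every $\beta$. It is a strict local maximum for $0\le\beta<\beta^*$, and it is not a local maximum for $\beta>\beta^*$.*

*(b) The smallest bifurcation value is $\beta^*$. Every direction of bifurcation at $\beta^*$ has all its components in $U$. Thus each nonzero component is an approximate normalized cut of $G$.*

*Neither $\beta^*$ nor $U$ depends on $N$.*

The proof rests on the following expansion. For $h\ne0$, put

$$\rho(h)=\frac{\sum_\mu Q(h_\mu)}{\sum_\mu Eh_\mu^2}.$$

**Proposition 3** *The functions $A$ and $B$ are analytic near $h=0$, and*

$$A=\|h\|^2+O(\|h\|^3),\qquad B=\rho(h)\|h\|^2+O(\|h\|^3). \tag{7}$$

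*If $\lambda>0$, then $\rho(h)\le\lambda$, with equality exactly when every $h_\mu$ lies in $U$.*

**Proof.** By the definition of $H$, by (5), and because $Q$ ignores constants,

$$A=\frac2N\sum_\mu E[(1+h_\mu)\ln(1+h_\mu)],\qquad B=\frac1N\sum_\mu\frac{Q(h_\mu)}{1+Eh_\mu}.$$

Both are analytic near $0$. Since $(1+t)\ln(1+t)=t+t^2/2+O(t^3)$ and $\sum_\mu h_\mu=0$, we get (7). For any $f$, put $f_0=f-Ef$. Then (4) and (2) give

$$Q(f)=f_0^TWf_0\le\lambda Ef_0^2\le\lambda Ef^2.$$

Equality holds throughout exactly when $f_0\in U$ and $Ef=0$. □

**Proof of Theorem 2.** Fix a nonzero $v\in U$ and let $e=(v,-v,0,\dots,0)$, so that $\rho(e)=\lambda$.

(a) By (7),

$$\beta B-A=(\beta\rho(h)-1)\|h\|^2+O(\|h\|^3).$$

There is no linear term. The quadratic term is negative definite if $\beta\lambda<1$, and it is positive along $e$ if $\beta\lambda>1$. This proves (a). At $\beta^*$ the quadratic term vanishes exactly when every $h_\mu\in U$, which is the outcome of the Hessian computation in [4].

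(b) Let a dot denote the radial derivative, so that $\dot A(h)=\frac{d}{ds}A(sh)|_{s=1}$. This operation doubles the quadratic term of a power series and preserves the order of the remainder. Hence, for small $h\neq0$, (7) gives $\dot A>0$ and

$$\frac BA=\rho(h)+O(\|h\|),\qquad\frac{\dot B}{\dot A}=\rho(h)+O(\|h\|). \tag{8}$$

At a critical point $\beta\dot B=\dot A$. So along a sequence bifurcating at $\beta_0$ we have $\beta_0\,\rho(h^k)\to1$. Since $\rho\le\lambda$, this forces $\beta_0\ge\beta^*$. If $\beta_0=\beta^*$, then $\rho(h^k)\to\lambda$, and by Proposition 3 every direction has its components in $U$.

It remains to produce such a sequence. For small $t>0$, let $h^t$ maximize $B$ on the compact set of assignments with $A=A(te)$. Since $A$ is continuous and vanishes only at $0$, we have $h^t\neq0$ and $h^t\to0$ as $t\to0$. In particular $h^t$ is an interior point, and $\nabla A(h^t)\neq0$ because $\dot A>0$. By Lagrange's rule, $\nabla B=\tau_t\nabla A$ at $h^t$, where $\tau_t=\dot B/\dot A=\rho(h^t)+o(1)$. Maximality and (8) give

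$$\lambda\ \ge\ \rho(h^t)=\frac{B(h^t)}{A(h^t)}+o(1)\ \ge\ \frac{B(te)}{A(te)}+o(1)=\lambda+o(1).$$

Thus $\tau_t\to\lambda>0$, and $h^t$ is a critical point of (3) at $\beta=1/\tau_t\to\beta^*$.

Finally, $\lambda$ and $U$ were defined from $G$ alone, so they do not depend on $N$. □

**Remark 4** If $U$ is spanned by one vector $v$, then every direction at $\beta^*$ has the form $(a_1v,\dots,a_Nv)$ with $\sum_\mu a_\mu=0$. In this case a smooth curve of critical points leaves $(0,\beta^*)$ in the direction $((N-1)v,-v,\dots,-v)$. This supplement is proved in the Appendix.

## 4 The inverse problem

To treat a prescribed graph, [4] lets $X$ range over its edges. The resulting graph acquires loops, since $w_{yy}>0$ for every joint distribution. We check that they affect neither cut problem.

Let $G_0$ have symmetric weight matrix $W_0=(a_{kl})$, with nonnegative entries scaled to sum to $1$. Let $X$ be the ordered pair $(k,l)$ with probability $a_{kl}$, and let $Y$ be one of its two coordinates, chosen by a fair coin.

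**Corollary 5** *Suppose that $G_0$ is connected, $n\ge3$ and $2\le N\le n$. For this pair $X,Y$, the maximizers of $Z$ are exactly the normalized N-cuts of $G_0$. The smallest bifurcation value is $2/(2-\gamma)$, where $\gamma$ is the minimum of (1) for $G_0$. The nonzero components of its directions are approximate normalized cuts of $G_0$.*

**Proof.** The probability $p(y)$ is the degree of $y$ in $G_0$, so $G$ and $G_0$ share the matrix $D$. Moreover,

$$f^TWf=\sum_{k,l}a_{kl}\Big(\frac{f(k)+f(l)}2\Big)^2=\tfrac12f^T(D+W_0)f.$$

Hence $D-W=\frac12(D-W_0)$. Passing from $G_0$ to $G$ therefore halves both $Ncut$ and the quotient (1), and $\lambda=1-\gamma/2$. Given two vertices, some edge joins one of them to a third vertex. That edge has positive probability given the one and zero probability given the other. So the distributions $p(\cdot|y)$ are all distinct, and Theorems 1(b) and 2 apply. □

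## 5 Conclusions

Both parts of the main result of [4] follow from the centroid formula (5). Globally, it turns the maximization of $Z$ into a nearest center problem. Near the uniform assignment, it displays the quotient that defines the approximate normalized cut.

Like Theorems 1 and 2 of [4], our theorems concern the global optimum and the first bifurcation. The discussion in [4] also describes a branch joining the two, with later transitions approximating $K$-cuts. That description is not part of those theorems, and we make no claim about it.

## 6 Appendix

**Proof of Remark 4.** We use the rescaling of Crandall and Rabinowitz [15]. The vectors $h=((N-1)f,-f,\dots,-f)$ are exactly those fixed by all permutations of the classes $2,\dots,N$. These permutations preserve $\beta B-A$, so its gradient at such a vector has the same form. It therefore suffices to find critical points in the variable $f$.

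Put $Mf=Rf-Ef$. This operator is self-adjoint for the inner product $E[fg]$, and $Q(f)=E[f\,Mf]$. By the equality case in the proof of Proposition 3, the kernel of $\beta^*M-I$ is $U$. By (7), the critical point equation is

$$(\beta M-I)f+O(|f|^2)=0.$$

Substitute $f=t(v+g)$ with $E[vg]=0$, and divide by $t$. The resulting equation is analytic in $(t,g,\beta)$ and holds at $(0,0,\beta^*)$. Its derivative there with respect to $(g,\beta)$ is

$$(g,b)\mapsto(\beta^*M-I)g+b\lambda v.$$

This map is invertible, because $\beta^*M-I$ maps $v^\perp$ bijectively to itself. The implicit function theorem gives smooth solutions $g(t),\beta(t)$ with $g(0)=0$ and $\beta(0)=\beta^*$. Hence $f=tv+O(t^2)$. □
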